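\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Gc}{\mathcal G_c}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\epsilon}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fu}{\mathfrak u}
\newcommand{\fh}{\mathfrak h}
\newcommand{\rate}{\mathsf N_{k,R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The price of particle-number superselection\\ in fermionic Gaussian tomography}
\author{Claude}
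\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rubin showed that number-conserving measurements learn number-conserving fermionic Gaussian states at no extra cost. On states with pairing they cannot see the global phase of the pair amplitudes. This note asks what it costs to learn everything else. For states whose covariance is a fixed distance from the pure boundary, we determine the answer up to constants, simultaneously in the number of modes $m$, the trace-distance accuracy $\eps$, the block size $k$ and the number of adaptive rounds $R$. With single copies, the unrestricted rate $m^3/\eps^2$ becomes $\Theta(m^4/\eps^4)$ without adaptivity and $\Theta(m^3\log m/\eps^4)$ with it. The logarithm is necessary, and so are of order $\log m$ rounds. The collective rate $m^2/\eps^2$ is recovered exactly when $k\gtrsim\max\{m,\eps^{-2}\}$. The lower bound rests on a second-order Fisher budget for arbitrary measurements on a block. The matching protocol uses the unknown state as its own phase reference and improves that reference from round to round. The same arguments show that for number-dephased Gaussian states, with arbitrary single-copy measurements, adaptivity lowers the trace-distance rate from $\Theta(m^4/\eps^2)$ to $\Theta(m^3\log m/\eps^2)$.
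\end{abstract}

\section{Introduction}\label{sec:intro}

Learning an $m$-mode fermionic Gaussian state to trace distance $\eps$ takes $\Theta(m^2/\eps^2)$ copies with collective measurements \cite{CFG26} and $\Theta(m^3/\eps^2)$ with single-copy measurements \cite{Rub26a,Rub26c}. With blocks of $k$ copies, and covariance a fixed distance from the pure boundary, the rate is
\[
\Theta(m^2\kappa/\eps^2),\qquad \kappa:=\max\{1,m/k\},
\]
by the lower bound of \cite{Rub26b} and the protocol of \cite{Rub26c}.

These protocols measure observables such as $a_ia_j+a_j^\dagger a_i^\dagger$, which change the particle number. An apparatus that conserves particle number can do this only with a phase reference shared by all the measurements \cite{BRS07}. Section~6 of \cite{Rub26b} shows that number conservation costs nothing when the state also conserves number, and sets the other states aside. Those are the states with pairing, such as the thermal states of mean-field superconductors. For them the transformation $a_j\mapsto e^{i\phi}a_j$ is unobservable, so the natural task is to learn the state \emph{up to this one phase}. Losing one parameter out of $2m^2-m$ looks harmless. But the phase is lost afresh in every block, so the pair amplitudes seen in different blocks cannot simply be averaged. How many copies does this cost?

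The best bound available from earlier work is $\Omega(m^3/\eps^2+1/\eps^4)$ for single copies, the second term coming from a testing bound \cite[Prop.~4.17]{Rub26d}. We find the exact order.

\begin{enumerate}
\item[(i)] \emph{The rate.} Put $\Lambda_R(\kappa)=R((1+\kappa)^{1/R}-1)$, which decreases from $\Lambda_1(\kappa)=\kappa$ to $\Lambda_\infty(\kappa)=\log(1+\kappa)$. Theorems~\ref{thm:lower} and~\ref{thm:upper} show that number-conserving $k$-copy protocols with $R$ rounds have rate $\Theta(\rate(\eps))$, where
\begin{equation}\label{eq:rate}
\rate(\eps)=\frac{m^2\kappa}{\eps^2}\Big(1+\frac{\Lambda_R(\kappa)}{k\eps^2}\Big).
\end{equation}
This holds in trace distance at a fixed distance from the pure boundary, and for the covariance matrix in Frobenius norm on all Gaussian states.

\item[(ii)] \emph{Rounds and blocks.} Superselection is free exactly when $k\eps^2\gtrsim\Lambda_R(\kappa)$. At high precision, blocks of $k\le m$ copies save a factor $k^3$ without adaptivity and about $k^2$ with it, against a factor $k$ for unrestricted measurements. For single copies, adaptivity saves a factor $m/\log m$, and the full saving requires $\Omega(\log m)$ rounds. See Table~\ref{tab:rates}.

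\item[(iii)] \emph{A second-order budget.} The likelihood of a number-conserving measurement is an even function of the pair amplitudes, so its score is controlled by its Hessian. Lemma~\ref{lem:budget} bounds that Hessian for every measurement on a block. It follows that the information gained in a round is limited by the information already held (Lemma~\ref{lem:growth}), which is the origin of $\Lambda_R$.

\item[(iv)] \emph{The state as its own reference.} Each copy is split in two. One half is used to measure a single collective pair amplitude, and the other half to measure all of them. The two halves share the hidden phase, which cancels in their correlation. That correlation supplies a better reference for the next round.

\item[(v)] \emph{Dephased states.} A paired state prepared without a phase reference is described by its pinching $\bar\rho=\sum_n\Pi_n\rho\Pi_n$ onto the particle-number sectors. Theorem~\ref{thm:dephased} shows that learning $\bar\rho$ with arbitrary single-copy measurements takes $\Theta(m^3\Lambda_R(m)/\eps^2)$ copies. For unstructured states, by contrast, adaptivity does not improve the trace-distance rate \cite{CHLLS23}.
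\end{enumerate}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{@{}llll@{}}
\toprule
Block size & Unrestricted \cite{Rub26b,Rub26c} & Number-conserving, $R=1$ & Number-conserving, $R=\infty$\\
\midrule
$k=1$ & $\dfrac{m^3}{\eps^2}$ & $\dfrac{m^4}{\eps^4}$ & $\dfrac{m^3\log m}{\eps^4}$\\
$k\le m$ & $\dfrac{m^3}{k\eps^2}$ & $\dfrac{m^3}{k\eps^2}+\dfrac{m^4}{k^3\eps^4}$ & $\dfrac{m^3}{k\eps^2}+\dfrac{m^3\log(1+m/k)}{k^2\eps^4}$\\
$k\ge m$ & $\dfrac{m^2}{\eps^2}$ & $\dfrac{m^2}{\eps^2}+\dfrac{m^2}{k\eps^4}$ & $\dfrac{m^2}{\eps^2}+\dfrac{m^2}{k\eps^4}$\\
\bottomrule
\end{tabular}
\caption{Copy complexity on the class $\|\Gamma\|_\op\le1-c$, for $m\ge3$ and small $\eps$. Every entry is tight up to constants depending on $c$. The last two columns are proved here, for learning up to the global phase.}
\label{tab:rates}
\end{table}

\paragraph{Credit.} The first-order block budget, and the device of treating $t$ copies as one system of $mt$ modes, are from \cite{Rub26b}. The evenness of the likelihood was observed in \cite{Rub26d}. Lemma~\ref{lem:LB} is due to Leone and Bittel. Bounding mutual information by Fisher information through a log-Sobolev inequality goes back to Efroimovich; see \cite{ALPC19}, and \cite{KLMR26} for block tomography. Our pointer measurement is of Arthurs--Kelly type \cite{AK65}; a different unbiased block estimator of the covariance appears in \cite{Rub26c}.

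The statistical problem is a quantum relative of multi-reference alignment \cite{BRW19} and of compressed principal component analysis, where adaptivity is known to help \cite{SAR25}. Our iteration is a noisy power method \cite{HP14}, and geometric limits on the growth of overlap appear in classical query lower bounds \cite{SER18,KW23}. In quantum learning, advantages from adaptivity are known for specially constructed families \cite{GQZGW26} and for the energy dependence of bosonic Gaussian measurements \cite{CMF26}. Number-conserving shadows \cite{KWTY26} concern states of fixed particle number, which have no pair amplitudes.

\section{Setting}\label{sec:setting}

Throughout $m\ge3$, and $C$ denotes absolute constants that may change from line to line. Sums over outcomes stand for integrals where necessary.

Let $c_1,\dots,c_{2m}$ be Majorana operators and $B_{ab}=ic_ac_b$. Let $\fa$ be the space of real antisymmetric $2m\times2m$ matrices, with $\ip uv=\sum_{a<b}u_{ab}v_{ab}$ and norm $|u|=\|u\|_F/\sqrt2\ge\|u\|_\op$. For $u\in\fa$ put $K_u=\sum_{a<b}u_{ab}B_{ab}$, and on $t$ copies put $G_u=\sum_{i=1}^tK_u^{(i)}$. We use
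\[
e^{-iK_X/2}K_ue^{iK_X/2}=K_{e^Xue^{-X}}.
\]
In normal form $K_u=\sum_j\lambda_jZ_j$, with commuting involutions $Z_j$ and $\sum_j\lambda_j^2=|u|^2$, so $\|K_u\|_\op=\frac12\|u\|_1$. Under the normalised trace $\tau$, $K_u$ is a Rademacher sum. Writing $\|\cdot\|_{(p)}$ for the norm of $L_p(\tau)$, we therefore have $\|K_u\|_{(2)}=|u|$, $\|K_u\|_{(4)}^4\le3|u|^4$ and $\|K_u\|_{(8)}\le C|u|$.

The Gaussian state $\rho_\Gamma$, for $\|\Gamma\|_\op\le1$, satisfies $\Tr(\rho_\Gamma K_u)=\ip u\Gamma$. In the normal form of $\Gamma$,
\begin{equation}\label{eq:expand}
2^m\rho_\Gamma=\prod_j(I+\lambda_jZ_j)=I+K_\Gamma+Q_\Gamma+\cdots,\qquad Q_\Gamma=\tfrac12(K_\Gamma^2-|\Gamma|^2).
\end{equation}
The terms of different degrees $j$ in $\Gamma$ are orthogonal in $L_2(\tau)$, with squared norms at most $|\Gamma|^{2j}/j!$. We write $\Gc=\{\|\Gamma\|_\op\le1-c\}$ for $0<c<1$, and $T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$.

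\paragraph{Pairing.} The number operator is $\hat N=\frac m2+\frac12K_J$, where $J_{2j-1,2j}=1$ and $J^2=-I$. Decompose $\fa=\fu\oplus\fp$ into the matrices that commute and anticommute with $J$, and write $\Gamma=\Gamma_0+\Delta$ accordingly. The part $\Delta$ holds the pair amplitudes $\Tr(\rho\,a_ia_j)$. The space $\fp$ has dimension $D=m(m-1)$ and is closed under $u\mapsto Ju$. Conjugation by $e^{-i\phi\hat N/2}$ replaces $\Gamma$ by
\[
\Gamma^\phi=\Gamma_0+\Delta^\phi,\qquad\Delta^\phi=e^{\phi J}\Delta=\cos\phi\,\Delta+\sin\phi\,J\Delta .
\]
A protocol learns \emph{up to phase} in trace distance if its output satisfies $\min_\phi T(\hat\rho,\rho_{\Gamma^\phi})\le\eps$, and in Frobenius norm if $\min_\phi|\hat\Gamma-\Gamma^\phi|\le\eps$. The success probability is always $2/3$.

\paragraph{The block model.} We use the model of \cite{Rub26b}. A protocol measures blocks of at most $k$ fresh copies and has no quantum memory between blocks. It is \emph{number-conserving} if, after ancillas are absorbed, all effects commute with the total particle number of the block. Such a POVM has the same outcome law on $\rho_{\Gamma^\phi}^{\otimes t}$ for every $\phi$. Conversely, averaging the effects of any POVM over the phase gives a number-conserving POVM. So we may design a protocol with arbitrary POVMs, provided each block is taken to be in the state $\rho_{\Gamma^\phi}^{\otimes t}$ with its own hidden uniform $\phi$.

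An \emph{$R$-round} protocol fixes budgets $N_1+\dots+N_R=N$ in advance. In round $j$ it divides at most $N_j$ copies into blocks and chooses their POVMs, using a random seed and the outcomes of earlier rounds. For $R=\infty$, the size and POVM of each block may depend on all earlier outcomes.

\begin{lemma}[moving the base point]\label{lem:move}
For $\Gamma\in\Gc$ there is a channel $\mathcal E$ with $\mathcal E(\rho_{E/c})=\rho_{\Gamma+E}$ whenever $\|E\|_\op\le c$. Consequently, on $\Gc$,
\[
\|\partial_u\rho_\Gamma\|_1\le|u|/c,\qquad\|\partial_u\partial_v\rho_\Gamma\|_1\le\sqrt2\,|u||v|/c^2 .
\]
\end{lemma}

\begin{proof}
Adjoin a system with Majoranas $d_a$ in the state $\rho_{\Gamma/(1-c)}$, and keep the modes $\sqrt c\,c_a+\sqrt{1-c}\,d_a$. Wick's theorem is preserved by linear maps, so the output is Gaussian, with covariance $E+\Gamma$. Now differentiate at $E=0$ using \eqref{eq:expand}, contractivity of $\mathcal E$, and polarisation.
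\end{proof}

\begin{lemma}[fourth moments]\label{lem:fourth}
For every Gaussian state, $\Tr[\rho_\Gamma^{\otimes t}(G_u-t\ip u\Gamma)^4]\le Ct^2|u|^4$.
\end{lemma}

\begin{proof}
The $t$ copies form a Gaussian state on $mt$ modes, on which $G_u$ is a quadratic with coefficient norm $\sqrt t\,|u|$. So we may take $t=1$. Apply Wick's theorem with $W=I-i\Gamma$, which has norm at most $2$. Centring removes the pairings that contract the two Majoranas of one factor. Each remaining pairing is a product of traces $\tr(uW_1uW_2\cdots uW_j)$ with $j\ge2$ and $W_i\in\{W,W^T\}$, and such a trace is at most $(2\|u\|_F)^j$ in modulus.
\end{proof}

\begin{lemma}[{Leone and Bittel; see \cite[Lemma~E.2]{Rub26d}}]\label{lem:LB}
For a state $\sigma$ on $n$ modes, let $\mathcal D_\ell(\sigma)$ be the sum of the squared expectations of the Hermitian Majorana monomials of degree $2\ell$. Then $\sum_\ell z^\ell\mathcal D_\ell(\sigma)\le(1+z)^n$ for $z\ge0$. In particular $\mathcal D_2(\sigma)\le en^2$.
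\end{lemma}

\section{Near the maximally mixed state: a second-order Fisher budget}\label{sec:lower}

\begin{lemma}[block budgets]\label{lem:budget}
Let $b_t=mt\min\{m,t\}$. For any POVM $\{M_x\}$ on $t$ copies put $g_x(\Gamma)=\Tr(M_x\rho_\Gamma^{\otimes t})^{1/2}$. For $\|\Gamma\|_\op\le\frac12$ and every unit $u\in\fa$,
\[
\sum_x|\nabla g_x|^2\le Cb_t,\qquad
\sum_x|(\nabla^2g_x)u|^2\le Ctb_t,\qquad
\sum_x\|\nabla^2g_x\|_\HS^2\le Cb_t^2 .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:move}, a POVM on $\rho_{\Gamma+E}^{\otimes t}$ is a POVM on $\rho_{2E}^{\otimes t}$. It therefore suffices to treat $\Gamma=0$.

Put $q_x=\tau(M_x)$ and $\sigma_x=M_x/\Tr M_x$. Define a vector $\mu_x$ and a real symmetric operator $\Sigma_x$ on $\fa$ by
\[
\ip{\mu_x}u=\Tr(\sigma_xG_u),\qquad\ip u{\Sigma_xu}=\Tr(\sigma_xG_u^2).
\]
Then $\mu_x\mu_x^T\preceq\Sigma_x$. By \eqref{eq:expand}, $2^{mt}\rho_E^{\otimes t}=I+G_E+\frac12(G_E^2-t|E|^2)+\cdots$, so
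\begin{equation}\label{eq:derivs}
\nabla g_x=\tfrac12\sqrt{q_x}\,\mu_x,\qquad\nabla^2g_x=\sqrt{q_x}\,\big(\tfrac12(\Sigma_x-tI)-\tfrac14\mu_x\mu_x^T\big).
\end{equation}
Since $\sum_xq_x\sigma_x$ is maximally mixed, for unit $u$
\begin{equation}\label{eq:dir}
\sum_xq_x\ip u{\Sigma_xu}^2\le\tau(G_u^4)\le3t^2 .
\end{equation}
We claim that
\begin{equation}\label{eq:hs}
\sum_xq_x\|\Sigma_x\|_\HS^2\le Cb_t^2 .
\end{equation}
For $t\ge m$, use $\|\Sigma_x\|_\HS\le\tr\Sigma_x$, and apply \eqref{eq:dir} and Minkowski's inequality to the at most $2m^2$ diagonal entries. For $t\le m$, note that the $(ab,a'b')$ entry of $\Sigma_x-tI$ is the expectation in $\sigma_x$ of
\[
\sum_{i,j=1}^t\Big(\tfrac12\{B^{(i)}_{ab},B^{(j)}_{a'b'}\}-\delta_{ij}\delta_{ab,a'b'}\Big).
\]
Each summand is zero or, up to sign, a monomial of degree four on $mt$ modes. Over all entries and all $i,j$, a given monomial occurs at most six times. Cauchy--Schwarz and Lemma~\ref{lem:LB} give $\|\Sigma_x-tI\|_\HS^2\le6t^2\mathcal D_2(\sigma_x)\le6e\,m^2t^4$. As $\|tI\|_\HS\le2mt$, this proves \eqref{eq:hs}.

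The first and third bounds follow from \eqref{eq:derivs}, \eqref{eq:hs} and $|\mu_x|^2\le\|\Sigma_x\|_\HS$. For the second, both $|\Sigma_xu|^2$ and $|\mu_x\mu_x^Tu|^2$ are at most $\|\Sigma_x\|_\HS\ip u{\Sigma_xu}$. Apply Cauchy--Schwarz with \eqref{eq:dir} and \eqref{eq:hs}, and use $t^2\le tb_t$.
\end{proof}

Let $\pi$ be the uniform measure on the sphere $\{\Delta\in\fp:|\Delta|=r\}$, and put $\varsigma^2=r^2/(D-1)\asymp r^2/m^2$. We use the log-Sobolev and Poincar\'e inequalities of the sphere and their standard consequence for $L$-Lipschitz functions $F$ \cite[Ch.~5]{BGL14}:
\begin{equation}\label{eq:sphere}
\operatorname{Ent}_\pi(g^2)\le2\varsigma^2\E_\pi|\nabla g|^2,\quad
\operatorname{Var}_\pi g\le\varsigma^2\E_\pi|\nabla g|^2,\quad
\E_\pi\exp\frac{(F-\E_\pi F)^2}{4\varsigma^2L^2}\le\sqrt2 .
\end{equation}
In the rest of this section gradients are Euclidean gradients in $\fp$, which dominate the spherical ones.

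\begin{lemma}[growth of information]\label{lem:growth}
Let $r\le\frac12$ and $\Delta\sim\pi$. Run a number-conserving $k$-copy protocol with $R$ rounds on $N$ copies of $\rho_\Delta$. If the mutual information between $\Delta$ and the transcript is at least $m^2$, then $N\ge\rate(r)/C$.
\end{lemma}

\begin{proof}
First let $R<\infty$. Let $\mathcal H_j$ be the history after round $j$, including the seed, and put
\[
x_j=2\varsigma^2\,\E_\pi\sum_h\big|\nabla\sqrt{\Prob_\Delta(\mathcal H_j=h)}\big|^2,\qquad x_0=0 .
\]
The log-Sobolev inequality gives
\[
I(\Delta;\mathcal H_j)=\sum_h\operatorname{Ent}_\pi\big(\Prob_\Delta(\mathcal H_j=h)\big)\le x_j,
\]
so $x_R\ge m^2$. For a history $h$ of the first $j-1$ rounds, let $F_h(\Delta)^2$ be the sum of $\sum_x|\nabla g_x(\Delta)|^2$ over the blocks chosen for round $j$. The chain rule for Fisher information reads
\begin{equation}\label{eq:chain}
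x_j-x_{j-1}=2\varsigma^2\,\E\,F_{\mathcal H_{j-1}}(\Delta)^2 .
\end{equation}

\emph{One round.} Put $\beta=b_k/k=m^2/\kappa$, so that $b_t\le t\beta$ for $t\le k$. The first bound of Lemma~\ref{lem:budget} gives $F_h^2\le CN_j\beta$. Hence $m^2\le x_R\le C\varsigma^2N\beta$, that is,
\begin{equation}\label{eq:first}
N\ge m^2\kappa/(Cr^2).
\end{equation}
The second bound shows that $F_h$ is $L$-Lipschitz on the ball $|\Delta|\le r$, with $L^2=CN_jk\beta$.

Now we use number conservation. It gives $g_x(-\Delta)=g_x(\Delta)$, so every component of $\nabla g_x$ has mean zero under $\pi$. Poincar\'e's inequality, applied to these components, and the third bound of Lemma~\ref{lem:budget} give
\[
\E_\pi F_h^2\le C\varsigma^2N_jk\beta^2 .
\]

\emph{From prior to posterior.} Let $\pi_h$ be the posterior given $h$. The variational formula for relative entropy and the last inequality in \eqref{eq:sphere} give
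\[
\E_{\pi_h}F_h^2\le2\,\E_\pi F_h^2+8\varsigma^2L^2\big(\mathrm{KL}(\pi_h\|\pi)+1\big).
\]
The average of $\mathrm{KL}(\pi_h\|\pi)$ over $h$ is $I(\Delta;\mathcal H_{j-1})\le x_{j-1}$. Since $\beta\ge1$, \eqref{eq:chain} yields
\[
\beta+x_j\le(\beta+x_{j-1})\big(1+C\varsigma^4k\beta N_j\big).
\]

\emph{Conclusion.} Multiply over $j$ and use the arithmetic--geometric mean inequality:
\[
1+\kappa\le1+x_R/\beta\le\big(1+C\varsigma^4k\beta N/R\big)^R .
\]
Since $\varsigma^4\beta\asymp r^4/(m^2\kappa)$, this says $N\ge m^2\kappa\Lambda_R(\kappa)/(Ckr^4)$. Together with \eqref{eq:first} it proves the claim.

\emph{Full adaptivity.} The claimed bound decreases in $k$, so we may assume $k\le N$. Merge consecutive blocks, closing a group as soon as it contains at least $k$ copies. The measurements of one group form a single number-conserving POVM on $2k$ copies, some of which may be ignored. We obtain a $2k$-copy protocol with $\lceil N/k\rceil$ rounds and at most $4N$ copies. Apply the finite case and $\Lambda_R\ge\Lambda_\infty$; doubling $k$ changes \eqref{eq:rate} by a bounded factor.
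\end{proof}

For two points of the sphere put $\omega(\Delta,\Delta')=r^{-4}(\ip\Delta{\Delta'}^2+\ip{J\Delta}{\Delta'}^2)$, and call them \emph{aligned} if $\omega\ge1-e^{-8}$.

\begin{lemma}[the information required]\label{lem:fano}
If a point aligned with $\Delta\sim\pi$ can be computed from the transcript with probability at least $2/3$, then the mutual information is at least $m^2$.
\end{lemma}

\begin{proof}
For fixed $\Delta'$, the variable $\omega$ has the law $\mathrm{Beta}(1,D/2-1)$. The points aligned with $\Delta'$ therefore have measure $e^{-8(D/2-1)}$. By Fano's inequality the information is at least $\frac{16}3(D/2-1)-\log2$, which exceeds $m^2$ for $m\ge3$.
\end{proof}

\begin{theorem}[lower bound]\label{thm:lower}
Let $m\ge3$, $k\ge1$, $1\le R\le\infty$ and $0<\eps\le10^{-6}$. A number-conserving $k$-copy protocol with $R$ rounds that learns the states
\[
\{\rho_\Delta:\Delta\in\fp,\ |\Delta|=600\eps\}
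\]
up to phase, to accuracy $\eps$ in trace distance or in Frobenius norm, uses $\Omega(\rate(\eps))$ copies. The constant is absolute. In particular the bound holds on $\Gc$ when $600\eps\le1-c$.
\end{theorem}

\begin{proof}
Put $r=600\eps$. If $\Delta$ and $\Delta'$ are not aligned, then $|\Delta^\phi-\Delta'|\ge e^{-4}r>2\eps$ for all $\phi$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
\|X\|_{(1)}\ge\|X\|_{(2)}^3/\|X\|_{(4)}^2,
\end{equation}
so $\|K_u\|_{(1)}\ge|u|/\sqrt3$. The terms of degree at least two in \eqref{eq:expand} have total $L_2$ norm at most $r^2$. Hence also
\[
2T(\rho_{\Delta^\phi},\rho_{\Delta'})\ge e^{-4}r/\sqrt3-2r^2>4\eps .
\]
Given the output of the protocol, choose any point $\Delta'$ of the sphere for which that output would be a correct answer. If the protocol has succeeded, such a point exists, and by the triangle inequality it is aligned with $\Delta$. Lemmas~\ref{lem:fano} and~\ref{lem:growth} finish the proof.
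\end{proof}

\begin{remark}
The proof uses only invariance under $\Delta\mapsto-\Delta$. It therefore applies to measurements that conserve particle number modulo $4$. Conservation modulo $2$ is parity superselection, which is free \cite[Sec.~6]{Rub26b}.
\end{remark}

\section{The state as its own phase reference}\label{sec:upper}

All blocks in this section have exactly $k$ copies. Put
\[
V=\kappa/k=\max\{m,k\}/k^2,\qquad s=|\Delta|\le\sqrt m .
\]
Let $P$ be the orthogonal projection of $\fp$ onto the plane spanned by $\Delta$ and $J\Delta$, and let $S=s^2P$, with $S=0$ if $\Delta=0$. For a unit vector $u\in\fp$ define
\[
\alpha(u)^2=\ip u{Su}=\ip u\Delta^2+\ip u{J\Delta}^2,\qquad y(u)=s^2/\alpha(u)^2 .
\]
Thus $u$ is a good reference when $y(u)$ is small. These quantities do not depend on the phase. If $\alpha(u)>0$, the vector $Su/\alpha(u)$ lies in the plane and has norm $s$, so it equals $\Delta^\phi$ for some $\phi$.

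\subsection{Probes and the pair estimator}

A \emph{probe} on a subspace $\fh\subseteq\fa$, with noise $\sigma$, is a POVM $M$ on $k$ copies with outcome $Y\in\fh$ such that for every unit $v\in\fh$:
\begin{enumerate}
\item[(a)] $\int\ip vY\,M(dY)=G_v/k$ as operators;
\item[(b)] $\E\ip v{Y-\Gamma}^4\le C\sigma^4$ on $\rho_\Gamma^{\otimes k}$, for every Gaussian state.
\end{enumerate}

To \emph{split} a copy, adjoin a maximally mixed system with Majoranas $d_a$ and form the two arms $c_a^\pm=(c_a\pm d_a)/\sqrt2$. Averaging out the ancilla maps $K_v^\pm$ to $K_v/2$. If the input is $\rho_\Gamma$, the arms are jointly Gaussian, and all four blocks of their covariance equal $\Gamma/2$.

\begin{lemma}[probes]\label{lem:probe}
\begin{enumerate}
\item[(i)] Fix disjoint groups of $w\ge2$ modes each, and let $\fh$ consist of the block-diagonal matrices supported on these groups. There is a probe on $\fh$ with $\sigma^2=\max\{w,k\}/k^2$. For $w=m$ we call it the \emph{full probe}; it has $\sigma^2=V$.
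\item[(ii)] For a unit $u\in\fp$ there is a probe on $\operatorname{span}\{u,Ju\}$ with $\sigma^2=1/k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $\gamma=1/(8\max\{w,k\})$. Prepare a pointer in $L^2(\fh)$ whose wave function $\psi(X)$ is the square root of the density of $N(0,\gamma I)$. Apply $e^{iG_X}$, and measure the commuting momenta $\mathsf P_v=-i\partial_v$. By Duhamel's formula the measured observables, in the Heisenberg picture, are
\[
\mathsf P_v+G_{\Phi_Xv},\qquad\Phi_Xv=\int_0^1e^{2\lambda X}v\,e^{-2\lambda X}\,d\lambda .
\]

\emph{Mean.} The map $\E\Phi_X$ commutes with signed permutations of the Majoranas within a group and with permutations of the groups. So it is a scalar $\theta$ on $\fh$. For a coordinate vector $v$,
\[
\theta\ge1-\tfrac23\E|[X,v]|^2\ge1-\tfrac83w\gamma\ge\tfrac23 .
\]
Let $Y$ be the measured momentum divided by $k\theta$. Since $\mathsf P_v$ has mean zero, (a) holds.

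\emph{Fourth moment.} Fix a unit $v$. The derivative of $e^{2\lambda X}ve^{-2\lambda X}$ in a direction $z$ is the commutator of two matrices of Frobenius norms at most $2\|z\|_F$ and $\|v\|_F$. Hence
\begin{equation}\label{eq:nuclear}
\|(\partial_z\Phi_X)v\|_1\le C|z| .
\end{equation}
As $\|\Gamma\|_\op\le1$, the function $f(X)=\ip{\Phi_Xv}\Gamma$ is $C$-Lipschitz. Its mean is $\theta\ip v\Gamma$, and by Gaussian concentration its fourth central moment is at most $C\gamma^2$.

Put $\mathsf Q=G_{\Phi_Xv}-k\theta\ip v\Gamma$, and let $\Psi$ purify the initial state of copies and pointer. Lemma~\ref{lem:fourth} and $|\Phi_Xv|\le1$ give
\[
\|\mathsf Q^2\Psi\|^2\le C(k^2+k^4\gamma^2)\le Ck^2 .
\]
We have $\|\mathsf P_v^2\Psi\|\le C/\gamma$ and $\mathsf P_v\Psi=i\ip vX\Psi/(2\gamma)$. The latter gives $\|\mathsf Q\mathsf P_v\Psi\|^2\le C\|\mathsf Q^2\Psi\|/\gamma$ by Cauchy--Schwarz. Also $\|[\mathsf P_v,\mathsf Q]\|_\op\le Ck$ by \eqref{eq:nuclear}. Since $k\le1/\gamma$,
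\[
\|(\mathsf P_v+\mathsf Q)^2\Psi\|=\big\|\big(\mathsf P_v^2+2\mathsf Q\mathsf P_v+\mathsf Q^2+[\mathsf P_v,\mathsf Q]\big)\Psi\big\|\le C/\gamma .
\]
The square of the left side is $(k\theta)^4\E\ip v{Y-\Gamma}^4$, which proves (b).

(ii) Split every copy. Measure $G_u$ on the $+$ arms and $G_{Ju}$ on the $-$ arms, with results $g$ and $g'$, and output $\frac2k(gu+g'Ju)$. Property (a) holds by the description of splitting, and (b) by Lemma~\ref{lem:fourth}.
\end{proof}

\begin{lemma}[pair estimator]\label{lem:pair}
Take two probes from Lemma~\ref{lem:probe}, on $\fh$ and $\fh'$, with noise $\sigma$ and $\sigma'$. Let $n\ge V^2$ be a positive integer. One round of $3n$ number-conserving block measurements gives a random bilinear form $Z$ on $(\fh\cap\fp)\times(\fh'\cap\fp)$ such that, for unit $u$ and $v$, $\E Z(u,v)=\ip v{Su}$ and
\[
\operatorname{Var}Z(u,v)\le\frac Cn\Big(\sigma^2\sigma'^2+\sigma^2\alpha(v)^2+\sigma'^2\alpha(u)^2+\frac{V\|u\|_\op^2}{k^2}\Big).
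\]
\end{lemma}

\begin{proof}
\emph{One block.} Split every copy, and apply the first probe to the $+$ arms and the second to the $-$ arms. Let $Y$ and $Y'$ be twice the outcomes. Both $\fh\cap\fp$ and $\fh'\cap\fp$ are closed under multiplication by $J$, so we may form
\[
Z_1(u,v)=\ip uY\ip v{Y'}+\ip{Ju}Y\ip{Jv}{Y'} .
\]
Condition on the hidden phase, and for the moment write $\Gamma$ for $\Gamma^\phi$. Property (a) and Wick's theorem for the two arms give
\[
\E\ip uY\ip v{Y'}=\frac4{k^2}\big\langle G_u^+G_v^-\big\rangle=\ip u\Gamma\ip v\Gamma-\frac1{2k}\tr(u\Gamma v\Gamma).
\]
Since $u$ and $\Delta$ anticommute with $J$, we have $Ju\Gamma J=u(\Gamma_0-\Delta)$. The matrix $u\Gamma_0v\Delta$ anticommutes with $J$ and so is traceless. Therefore
\[
\tr(u\Gamma v\Gamma)+\tr(Ju\,\Gamma\,Jv\,\Gamma)=2\tr(u\Gamma_0v\Gamma_0),
\]
and, whatever the phase,
\begin{equation}\label{eq:wick}
\E Z_1(u,v)=\ip v{Su}-\tfrac1k\tr(u\Gamma_0v\Gamma_0).
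\end{equation}
Now write each of the four factors of $Z_1$ as its conditional mean plus an error. The products of the means add up to $\ip v{Su}$. The means are bounded by $\alpha(u)$ and $\alpha(v)$, and by (b) the errors have $L_4$ norms at most $C\sigma$ and $C\sigma'$. Hence
\[
\operatorname{Var}Z_1\le C\big(\sigma^2\sigma'^2+\sigma^2\alpha(v)^2+\sigma'^2\alpha(u)^2\big).
\]
Let $\bar Z$ be the average of $Z_1$ over $n$ blocks.

\emph{Removing the exchange term.} Apply the full probe to two further sets of $n$ blocks. Project the outcomes onto $\fu$, where the phase has no effect, and average each set. This gives independent estimates $\hat\Gamma_i=\Gamma_0+\xi_i$, $i=1,2$, with $\E\xi_i=0$ and
\[
\E(\tr\xi_iW)^2\le C(V/n)\|W\|_F^2
\]
for every fixed real matrix $W$. Put $Z(u,v)=\bar Z(u,v)+\frac1k\tr(u\hat\Gamma_1v\hat\Gamma_2)$, which is unbiased by \eqref{eq:wick}.

In the added trace, the terms linear in $\xi_1$ or $\xi_2$ have variance at most $CV\|u\|_\op^2/n$. The term $\tr(u\xi_1v\xi_2)$ has variance at most
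\[
C(V/n)\,\E\|u\xi_1v\|_F^2\le CV^2/n^2\le C/n,
\]
where we bounded $u\xi_1v$ entry by entry. Finally $1/k^2\le\sigma^2\sigma'^2$.
\end{proof}

When the second probe is the full one, define $z\in\fp$ by $\ip vz=Z(u,v)$. Then $\E z=Su$. Abbreviate $\alpha=\alpha(u)$. For unit $v\in\fp$,
\begin{align}
\E\ip v{z-Su}^2&\le\frac Cn\big(V(\sigma^2+\alpha^2)+\sigma^2\alpha(v)^2\big),\label{eq:zdir}\\
\E|z-Su|^2&\le\frac Cn\big(m^2V(\sigma^2+\alpha^2)+\sigma^2s^2\big).\label{eq:ztot}
\end{align}
The second line is the sum of the first over an orthonormal basis, using $\tr S=2s^2$.

\subsection{Finding, improving and using a reference}

Fix a target accuracy $0<\eta\le1$.

\begin{lemma}[finding a reference]\label{lem:find}
Let $2\le w\le m$ and $\sigma^2=\max\{w,k\}/k^2$. One round of
\[
O\Big(mw\Big(1+\frac{\sigma^4m^2}{\eta^4w^2}\Big)\Big)
\]
blocks produces a unit $u\in\fp$ such that, if $s\ge\eta$, then $y(u)\le Cm/w$ with probability at least $0.95$.
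\end{lemma}

\begin{proof}
\emph{Candidates.} Choose a Haar-random orthonormal basis of modes, and form $\lfloor m/w\rfloor$ groups of $w$ modes. There are $q\asymp mw$ pairs $i<j$ lying in a common group. For each, let $e_{ij}\in\fp$ be the unit vector with $K_{e_{ij}}=\sqrt2(a_ia_j+a_j^\dagger a_i^\dagger)$. These vectors are orthonormal. The candidates are the $2^q$ vectors
\[
u=q^{-1/2}\sum\pm e_{ij}.
\]
Each is block diagonal with blocks of equal norm, so $\|u\|_\op^2\le2w/m$.

Let $F_{ij}=\Tr(\rho\,a_ia_j)$. This matrix is antisymmetric, $s=2\|F\|_F$, and $\ip{e_{ij}}\Delta=\sqrt8\operatorname{Re}F_{ij}$. In the random basis an entry of $F$ has the law of $x^TFx'$, with $(x,x')$ a uniform orthonormal pair. Obtain this pair by Gram--Schmidt from independent standard complex Gaussian vectors $g,g'$. By antisymmetry $g^TFg'=\ell\,x^TFx'$, where $\ell>0$ is independent of $(x,x')$ and $\E\ell\le m$. Since $\E|\operatorname{Re}g^TFg'|\ge\|F\|_F/C$, we get
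\[
\E|\ip{e_{ij}}\Delta|\ge s/(Cm),\qquad\text{while by symmetry}\qquad\E\ip{e_{ij}}\Delta^2=s^2/D .
\]
So $L=\max_u\ip u\Delta=q^{-1/2}\sum|\ip{e_{ij}}\Delta|$ has $\E L\ge\sqrt q\,s/(Cm)$ and $\E L^2\le qs^2/D$. By the Paley--Zygmund inequality, with constant probability some candidate has
\begin{equation}\label{eq:cand}
\alpha(u)^2\ge\delta s^2w/m,
\end{equation}
where $\delta\in(0,1)$ is absolute. Pool the candidates of a constant number of independent bases, so that this probability exceeds $0.99$.

\emph{Selection.} Put $\alpha_0^2=\delta\eta^2w/m$. For each basis apply Lemma~\ref{lem:pair}, with the group probe on both arms and $n=\lceil C_1(1+\sigma^4/\alpha_0^4)\rceil$. Because $Vw/m\le\sigma^2$, we have $n\ge V^2$, and $V\|u\|_\op^2/k^2\le2\sigma^4$ for every candidate. Thus
\[
\operatorname{Var}Z(u,u)\le C\big(\sigma^4+\sigma^2\alpha(u)^2\big)/n .
\]
For large $C_1$, Chebyshev's inequality puts $Z(u,u)$ within $(\alpha_0^2+\alpha(u)^2)/10$ of $\alpha(u)^2$ with probability at least $3/4$. Take medians over $Cmw$ repetitions. The measurement does not depend on the signs in $u$, and by a union bound all medians have this accuracy with probability $0.99$.

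Return the candidate with the largest median. If $s\ge\eta$ and \eqref{eq:cand} holds, then $\max_u\alpha(u)^2\ge\alpha_0^2$. The returned candidate then achieves at least $0.7/1.1>1/2$ of this maximum.
\end{proof}

\begin{lemma}[improving a reference]\label{lem:improve}
Assume $k\le m$, $V\ge\eta^2$ and $s\ge\eta$. Let $A\ge1$, and let $C_1$ be a sufficiently large constant. Given a unit $u\in\fp$, one round of $3\lceil C_1Am^2V/(k\eta^4)\rceil$ blocks produces a unit $u'\in\fp$. There is an event $\mathcal G$ with
\[
\E\big[y(u')\mathbf 1_{\mathcal G}\big]\le1+\frac{y(u)+k\eta^2}{2A},\qquad
\Prob(\mathcal G^c)\le\frac{C\,(y(u)+k\eta^2)}{C_1m^2}.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:pair} with the probe on $\operatorname{span}\{u,Ju\}$ and the full probe. Its hypothesis holds because $n\ge mV\ge V^2$. Return $u'=z/|z|$, or $u$ if $z=0$.

We may assume $\alpha>0$. Put $\zeta=z-Su$, and let $e=Su/(s\alpha)$, a unit vector in the range of $P$. Let $\mathcal G$ be the event $|\ip e\zeta|\le s\alpha/2$. On $\mathcal G$ we have $|Pz|\ge s\alpha/2$, so
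\[
y(u')=\frac{|z|^2}{|Pz|^2}\le1+\frac{4|\zeta|^2}{s^2\alpha^2}.
\]
Here $\sigma^2=1/k$, and
\[
\frac{\sigma^2+\alpha^2}{s^2\alpha^2}=\frac{y(u)}{ks^4}+\frac1{s^2}\le\frac{y(u)+k\eta^2}{k\eta^4},\qquad
\frac{\sigma^2s^2}{s^2\alpha^2}\le\frac{y(u)}{k\eta^2}\le\frac{Vy(u)}{k\eta^4}.
\]
The first claim now follows from \eqref{eq:ztot}. The second follows from \eqref{eq:zdir}, with $v=e$, and Chebyshev's inequality.
\end{proof}

\begin{lemma}[readout]\label{lem:readout}
Let $1\le y_0\le Cm^2$. Let $u\in\fp$ be a unit vector such that $s\le\eta$ or $y(u)\le y_0$. Take a probe from Lemma~\ref{lem:probe} whose subspace contains $u$, with noise $\sigma$. One round of $3n$ blocks, where
\[
n=\Big\lceil C_1\frac{m^2V}{\eta^2}\Big(1+\frac{\sigma^2y_0}{\eta^2}\Big)\Big\rceil,
\]
produces $\hat\Delta\in\fp$ such that, with probability at least $0.98$,
\begin{equation}\label{eq:readout}
\min_\phi|\hat\Delta-\Delta^\phi|^2\le\eta^2\,\frac{1+\sigma^2y_0/\max\{s,\eta\}^2}{1+\sigma^2y_0/\eta^2}\le\eta^2 .
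\end{equation}
If the probe is the full one, the measurements do not depend on $u$.
\end{lemma}

\begin{proof}
Use the given probe and the full probe in Lemma~\ref{lem:pair}; note that $n\ge m^2V\ge V^2$. Put $\hat\alpha^2=\ip uz$ and $\alpha_0^2=\eta^2/y_0$. Output $0$ if $\hat\alpha^2<\alpha_0^2/2$, and $z/\hat\alpha$ otherwise.

Let $\bar\alpha=\max\{\alpha,\alpha_0\}$. The hypothesis gives $\max\{s,\eta\}^2\le y_0\bar\alpha^2\le Cm^2\bar\alpha^2$. Since $\sigma^2\le V$, the bounds \eqref{eq:ztot} and \eqref{eq:zdir} imply that, with probability $0.98$,
\[
|z-Su|\le\varrho\bar\alpha,\qquad|\hat\alpha^2-\alpha^2|\le\frac{\varrho\bar\alpha}m,\qquad\text{where }\varrho^2=\frac{Cm^2V}n\Big(1+\frac{\sigma^2}{\bar\alpha^2}\Big).
\]
The quantity $\varrho^2$ is at most $C/C_1$ times the middle expression in \eqref{eq:readout}. In particular $\varrho\le Cm\bar\alpha/\sqrt{C_1}$, so $|\hat\alpha^2-\alpha^2|\le\bar\alpha^2/4$ for large $C_1$.

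If the output is $0$, this forces $\alpha<\alpha_0$. Then $s\le\eta$, and \eqref{eq:readout} holds. Otherwise $\hat\alpha^2\ge\bar\alpha^2/2$ and $\alpha>0$, and
\[
\Big|\frac z{\hat\alpha}-\frac{Su}\alpha\Big|\le\frac{|z-Su|}{\hat\alpha}+\frac{s\,|\hat\alpha^2-\alpha^2|}{\hat\alpha^2}\le\sqrt2\,\varrho+\frac{2s\varrho}{m\bar\alpha}\le C\varrho .
\]
Since $Su/\alpha=\Delta^\phi$ for some $\phi$, \eqref{eq:readout} follows for large $C_1$.
\end{proof}

\subsection{The theorem}

\begin{theorem}[upper bound]\label{thm:upper}
Let $m\ge3$, $k\ge1$, $1\le R\le\infty$ and $0<\eps\le1$. A number-conserving $k$-copy protocol with at most $R$ rounds learns every fermionic Gaussian state up to phase, to Frobenius accuracy $\eps$, from $O(\rate(\eps))$ copies. On $\Gc$ it learns up to phase to trace distance $\eps$ from $O_c(\rate(\eps))$ copies. By Theorem~\ref{thm:lower}, both rates are optimal for small $\eps$.
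\end{theorem}

\begin{proof}
We achieve Frobenius error $2\eta$ with $O(\rate(\eta))$ copies. For trace distance, take $\eta=c\eps$, project the estimate onto the convex set $\Gc$, and use Lemma~\ref{lem:move}.

The rate is already of order $m^2/\eta^2$ at $k=\max\{m,\lceil\eta^{-2}\rceil\}$, so we may assume that $k$ is at most this value. Then $mV/\eta^2\ge\frac12$, and rounding up the block counts below costs only constant factors.

The full probe on $O(m^2V/\eta^2)$ blocks, projected onto $\fu$, estimates $\Gamma_0$ within $\eta$ with probability $0.99$. This uses $O(m^2\kappa/\eta^2)$ copies and is done in the first round. It remains to estimate $\Delta$. If $s\le\eta$, the hypothesis of Lemma~\ref{lem:readout} holds for every $u$, so in analysing the reference we assume $s>\eta$.

\emph{One round.} Apply Lemma~\ref{lem:find} with $w=\min\{m,\lceil4mV/\eta^2\rceil\}\ge2$. Here $\sigma^2\le V$ and $m/w\le\max\{1,\eta^2/V\}$. Considering $V\le\eta^2$ and $V>\eta^2$ separately, the number of blocks is
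\begin{equation}\label{eq:oneround}
O\Big(\frac{m^2V}{\eta^2}\Big(1+\frac V{\eta^2}\Big)\Big).
\end{equation}
The reference satisfies $y(u)\le y_0=C\max\{1,\eta^2/V\}\le Cm$. Apply Lemma~\ref{lem:readout} with the full probe, on separate blocks of the same round. This is allowed because its measurements do not depend on $u$, and its cost is again \eqref{eq:oneround}. Multiplying by $k$ gives $O(\mathsf N_{k,1}(\eta))$ copies.

This proves the theorem if $R=1$, if $V\le\eta^2$, or if $\log(1+\kappa)<2$.

\emph{Several rounds.} In the remaining case $k<m$ and $k\eta^2<\kappa$. Use $R'=\min\{R,\lfloor\log(1+\kappa)\rfloor\}\ge2$ rounds, and put $A=\kappa^{1/R'}$. Then
\begin{equation}\label{eq:RA}
R'A\le C\Lambda_R(\kappa).
\end{equation}
Indeed, if $R'=R$ then $(1+\kappa)^{1/R}\ge e$, and otherwise $A\le e^2$.

In round $1$ apply Lemma~\ref{lem:find} with $w=\lceil Ak\rceil\in[2,m]$. Now $\sigma^2m/w=V$, so the cost is $O(Am^2V/(k\eta^4))$ blocks. With probability $0.95$ the reference satisfies $y(u_1)\le C_0\kappa/A$, with $C_0$ absolute. Condition on this event.

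In rounds $2,\dots,R'-1$ apply Lemma~\ref{lem:improve}, obtaining $u_2,\dots,u_{R'-1}$. Let $\bar y_j$ be the expectation of $y(u_j)$ times the indicator that all the events $\mathcal G$ so far have occurred. By induction,
\[
\bar y_j\le C_0\kappa/A^j+2+k\eta^2\le Cm .
\]
The probability that one of the events $\mathcal G$ fails is therefore at most $CR'/(C_1m)$, which is below $0.01$ for large $C_1$. Since $\kappa/A^{R'-1}=A$, Markov's inequality shows that, apart from a further probability $0.01$,
\[
y(u_{R'-1})\le y_0=C(A+k\eta^2)\le Cm .
\]

In the last round apply Lemma~\ref{lem:readout} with $u=u_{R'-1}$ and the probe on $\operatorname{span}\{u,Ju\}$. Here $\sigma^2y_0/\eta^2\le C(1+A/(k\eta^2))$. The total failure probability is at most $0.1$, and the number of copies is
\[
O\Big(\frac{m^2\kappa}{\eta^2}+R'A\,\frac{m^2\kappa}{k\eta^4}\Big)=O(\rate(\eta))
\]
by \eqref{eq:RA}.
\end{proof}

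\section{Dephased Gaussian states}\label{sec:dephased}

Let $\bar\rho_\Gamma=\sum_n\Pi_n\rho_\Gamma\Pi_n=\E_\phi\,\rho_{\Gamma^\phi}$, where $\Pi_n$ projects onto $n$ particles. Learning $\bar\rho_\Gamma$ is an ordinary tomography problem: no phase is quotiented out and no measurement is forbidden. The dependence on $\eps$ returns to $\eps^{-2}$, but the role of adaptivity remains.

\begin{theorem}[adaptivity for dephased states]\label{thm:dephased}
Fix $0<c<1$. For $m\ge3$, $1\le R\le\infty$ and $\eps\le\eps_0(c)$, learning $\{\bar\rho_\Gamma:\Gamma\in\Gc\}$ to trace distance $\eps$ with $R$ rounds of arbitrary single-copy measurements takes
\[
\Theta_c\big(m^3\Lambda_R(m)/\eps^2\big)
\]
copies. This is $\Theta_c(m^4/\eps^2)$ for $R=1$ and $\Theta_c(m^3\log m/\eps^2)$ for $R=\infty$.
\end{theorem}

\begin{proof}
A POVM on $\bar\rho_\Gamma$ has the same outcome law as its pinching, a number-conserving POVM, has on $\rho_\Gamma$. Conversely, number-conserving POVMs cannot distinguish the two states. So the preceding sections apply with $k=1$ and $\kappa=V=m$.

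\emph{Lower bound.} Let $\Delta,\Delta'\in\fp$ have norm $r\le\frac12$. Averaging \eqref{eq:expand} over the phase removes the odd degrees. Hence $2^m\bar\rho_\Delta$ differs from $I+\bar Q_\Delta$ by at most $r^4$ in $L_2(\tau)$, where $\bar Q_\Delta=\E_\phi Q_{\Delta^\phi}$.

The Gaussian overlap formula $2^m\Tr(\rho_u\rho_v)=\det(I-uv)^{1/2}$ \cite[Lemma~A.2]{Rub26d}, expanded to second order in each argument, gives
\[
\tau(Q_uQ_v)=\tfrac12\ip uv^2-\tfrac14\tr(uvuv).
\]
For $u=\Delta^\phi$ and $v=\Delta'$ we have $uvuv=e^{2\phi J}(\Delta\Delta')^2$, which averages to zero. Thus $\tau(\bar Q_\Delta\bar Q_{\Delta'})=\frac14r^4\omega(\Delta,\Delta')$, and
\[
\|\bar Q_\Delta-\bar Q_{\Delta'}\|_{(2)}^2=\tfrac12r^4\big(1-\omega(\Delta,\Delta')\big),\qquad\|\bar Q_\Delta-\bar Q_{\Delta'}\|_{(4)}\le Cr^2 .
\]
By \eqref{eq:holder}, points that are not aligned satisfy $T(\bar\rho_\Delta,\bar\rho_{\Delta'})\ge r^2/C$ once $r$ is below an absolute constant. Take $r^2$ to be a large constant multiple of $\eps$. As in Theorem~\ref{thm:lower}, a successful output then determines a point aligned with $\Delta$. Lemmas~\ref{lem:fano} and~\ref{lem:growth} give $N\ge m^3\Lambda_R(m)/(Cr^4)$.

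\emph{A continuity bound.} For $\Gamma,\Gamma'\in\Gc$,
\begin{equation}\label{eq:cont}
T(\bar\rho_\Gamma,\bar\rho_{\Gamma'})\le\frac C{c^2}\Big(|\Gamma_0-\Gamma_0'|+\min\{1,|\Delta|+|\Delta'|\}\,|\Delta-\Delta'|\Big).
\end{equation}
To see this, note that both derivative bounds of Lemma~\ref{lem:move} survive pinching. For $u\in\fp$, the derivative $\partial_u\bar\rho$ vanishes at $\Gamma_0$, because $\bar\rho$ is even in $\Delta$. Also $\Gamma_0=\E_\phi\Gamma^\phi$ lies in $\Gc$. Therefore
\[
\|\partial_u\bar\rho_\Gamma\|_1\le Cc^{-2}\min\{1,|\Delta|\}\,|u| .
\]
Integrating along the segment from $\Gamma$ to $\Gamma'$ gives \eqref{eq:cont}.

\emph{Upper bound.} Run the protocol of Theorem~\ref{thm:upper} with parameter $\eta$, but estimate $\Gamma_0$ to accuracy $\eta^2$. The cost is $O(m^3\Lambda_R(m)/\eta^4)$. Put $\bar s=\max\{s,\eta\}$. Since $k=1$, the readout has $\sigma^2y_0\ge1$, and \eqref{eq:readout} gives
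\[
d:=\min_\phi|\hat\Delta-\Delta^\phi|\le\min\big\{\eta,\ \eta^2(1+1/\bar s)\big\}.
\]
Among the $\Gamma'\in\Gc$ with $|\Gamma'_0-\hat\Gamma_0|\le\eta^2$, choose one that minimises $|\Delta'-\hat\Delta|$, and output $\bar\rho_{\Gamma'}$. On the success event every $\Gamma^\phi$ is feasible. Hence $|\Delta'-\Delta^\phi|\le2d$ for some $\phi$, and $|\Delta'|\le3\bar s$. By \eqref{eq:cont} the error is at most
\[
Cc^{-2}\big(\eta^2+\min\{1,\bar s\}\,d\big)\le Cc^{-2}\eta^2 .
\]
Take $\eta^2=c^2\eps/C$.
\end{proof}

\section{Open questions}\label{sec:open}

\begin{question}[the pure boundary]
Our trace-distance upper bounds need a fixed gap $c$. Without superselection, the single-copy rate is the same on all Gaussian states \cite{Rub26c}. Do $O(m^3\log m/\eps^4)$ number-conserving single-copy measurements suffice with no gap?
\end{question}

\begin{question}[simple measurements]
We have counted only copies. The search in Lemma~\ref{lem:find} takes exponential time, and we have given no circuit for the probes. Can \eqref{eq:rate} be attained in polynomial time? For $k=1$, do passive rotations and occupation readout suffice?
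\end{question}

\begin{question}[independent phases within a block]
A block of copies of $\rho_\Gamma$ shares one hidden phase, whereas each copy of $\bar\rho_\Gamma$ carries its own. What is the $k$-copy rate in Theorem~\ref{thm:dephased}?
\end{question}

\end{document}
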